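# Learning Arbitrary Large-Width Classifiers under Known Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The hybrid classifiers of Anthony and Ratsaby label a point of $[0,1]^n$ by comparing its max-norm distances to two unions of boxes. Their error bounds grow linearly with $n$ and with the number of boxes. We show that, under any log-concave distribution on the cube, the number of boxes is irrelevant and the dimension enters only logarithmically. The set of *all* max-norm 1-Lipschitz functions into $[-1,1]$ has an $\epsilon$-cover in $L_2$ whose size has logarithm at most $\exp(\mathrm{poly}(1/\epsilon))\ln(2n)$. Hence a learner who knows the distribution of the unlabeled points can compete, to any fixed accuracy, with every classifier of width $\gamma$, using $\exp(\mathrm{poly}(1/\gamma))\ln(2n)$ labeled examples. For small $\gamma$ and $n\ge1/\gamma$, the uniform distribution already requires $\exp(\Omega(1/\gamma))\ln n$ examples. The upper bounds use the recent proof of the Kannan–Lovász–Simonovits conjecture.

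## 1 Introduction

The classifiers of (Anthony and Ratsaby 2012) are built from positive and negative boxes, and their robustness is measured by a width $\gamma$. The error bound in that paper comes from a covering number whose logarithm, for $B$ boxes and $K_j$ cutpoints in dimension $j$, is at most

$$\sum_{j=1}^n K_j\ln\frac3\gamma+2B\sum_{j=1}^n\ln(K_j+2)+B .$$

Here the width only sets the precision to which the cutpoints are recorded. The margin of a linear classifier does much more, since it replaces the number of parameters altogether. We ask whether width can do the same.

We show that it can, for every log-concave distribution on the cube, however the attributes are correlated. Our main result, Theorem 4.10, bounds the logarithm of the $L_2$ covering number of all 1-Lipschitz functions into $[-1,1]$ by

$$\exp\big((C/\epsilon)^{27}\big)\ln(2n),$$

where $C$ is an absolute constant. This includes the functions underlying hybrid classifiers with any number of boxes and cutpoints. Theorem 4.11 is the resulting learning guarantee. Theorem 4.12 shows that both the factor $\ln n$ and a single exponential in the width are necessary.

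The learner is assumed to know the distribution of the unlabeled points, and we make no claim about its running time. We have not tried to optimize the exponent 27.

Section 2 reviews earlier work, Section 3 describes the classifiers and distributions, and Section 4 contains the proofs.

## 2 Lipschitz functions in high dimensions

For the uniform distribution on the cube, Austin proved that every max-norm Lipschitz function is close to a function of boundedly many coordinates, and he asked about non-product measures (Austin 2016). His theorem is a continuous counterpart of the junta theorem of (Friedgut 1998). Related results are known for products of uniformly log-concave measures (Bouyrie 2017), for rapidly mixing Gibbs measures (Koehler et al. 2023), and for suprema of Gaussian processes (De et al. 2024).

A junta theorem does not by itself give a bound of the form above. The number of relevant coordinates can be exponential in $1/\gamma$ (see Section 3.2), and discretizing that many coordinates gives a doubly exponential bound. For the uniform distribution, one exponential can be removed by truncating Fourier series. A general log-concave distribution has neither independent coordinates nor a Fourier basis, so both steps need replacements.

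Covering numbers and regression for *Euclidean* Lipschitz functions under log-concave measures are studied in (Bizeul and Klartag 2025). In that setting the linear functions alone can force a dependence on $n$ that is at least linear. Agnostic learning of robust classifiers under the Gaussian distribution is studied in (Lange, Marcussen, and Vasilyan 2026). The passage from covering numbers to learning under a known distribution is due to (Benedek and Itai 1991).

## 3 Classifiers of large width

### 3.1 Definition of the classifiers

Write $\|x\|$ for the max-norm. Unless stated otherwise, 'Lipschitz' refers to this norm. Let $\mathcal L$ be the set of all 1-Lipschitz functions from $[0,1]^n$ to $[-1,1]$. Labels are $\pm1$, and $f\in\mathcal L$ classifies by its sign. We say that $f$ classifies the example $(x,b)$ *with width* $\gamma$ if $bf(x)\ge\gamma$. Every point at distance less than $\gamma$ from $x$ then receives the label $b$.

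A *hybrid function* has the form

$$f(x)=\frac{\operatorname{dist}(x,S_-)-\operatorname{dist}(x,S_+)}2,$$

where $S_+$ and $S_-$ are disjoint nonempty finite unions of open boxes. Every hybrid function belongs to $\mathcal L$. So does the signed distance to the decision boundary of any non-constant classifier. To compete with $\mathcal L$ is therefore to compete with all classifiers of a given width.

### 3.2 Example

Fix $w<n$. Cutting each of the first $w$ coordinates at $1/2$ divides the cube into $2^w$ cells. For each cell $a$, choose an index $i(a)>w$. Label the part of $a$ where $x_{i(a)}>1/2$ positive and the part where $x_{i(a)}<1/2$ negative.

This defines a hybrid function $f$ with $2^{w+1}$ boxes. A point of cell $a$ has $|f(x)|\ge\gamma$ unless one of $x_1,\dots,x_w,x_{i(a)}$ is within $2\gamma$ of $1/2$. Under the uniform distribution, this exception has probability at most $4\gamma(w+1)$. So $w$ can be of order $1/\gamma$, and $2^w$ different coordinates can be equally relevant.

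### 3.3 Rationale

A probability measure is *log-concave* if it has a density $e^{-V}$ on its affine hull, where $V$ is convex and may take the value $+\infty$. Examples are the uniform distribution on a convex body and a Gaussian distribution conditioned on a convex set.

We call a distribution *$r$-dominated* if it is at most $\mu_1+\dots+\mu_r$, for some log-concave probability measures $\mu_j$ on $[0,1]^n$. This includes mixtures of $r$ log-concave distributions. It also includes a log-concave distribution conditioned on any event of probability at least $1/r$, so the two classes may be separated by an empty gap.

Some assumption on the distribution is needed. On $\{0,1\}^n$, every labeling is realized in $\mathcal L$ with width $1/2$.

It is also impossible to bound the error of *every* hybrid classifier in terms of its width on a small sample. Two uniform random points are within distance $1/2$ with probability $(3/4)^n$. So, with high probability, any labeling of a sample of subexponential size can be fitted with width $1/5$ by putting a tiny box around each point. Our learner therefore chooses among the members of a cover.

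## 4 Predictive performance of the classifiers

### 4.1 Probabilistic modeling of learning

A sample $\mathbf z$ consists of $m$ independent examples from a distribution $P$ on $[0,1]^n\times\{-1,1\}$. The learner knows the marginal $P_X$ on the cube. Nothing is assumed about the labels. Put

$$\mathrm{er}_P(f)=P\big(bf(x)\le0\big),\qquad \mathrm{er}^\gamma_P(f)=P\big(bf(x)<\gamma\big),$$

and let $\mathrm{er}^\gamma_{\mathbf z}(f)$ be the corresponding proportion of the sample.

A set is *$\epsilon$-separated* if its pairwise distances exceed $\epsilon$. Let $\mathcal M(\epsilon,\mu)$ be the largest size of an $\epsilon$-separated subset of $\mathcal L$ in $L_2(\mu)$. A maximal $\epsilon$-separated subset is an $\epsilon$-cover, so $\mathcal M$ bounds the covering number. Throughout, $c,C,C_0,C_1,\dots$ are positive absolute constants, and $c$ and $C$ may change from line to line.

We use the following standard facts (Prékopa 1971; Lovász and Vempala 2007).

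- Log-concavity is preserved by linear maps, convolution, exponential tilting and conditioning on convex sets.
- A log-concave measure satisfies $\mu((1-s)A+sA')\ge\mu(A)^{1-s}\mu(A')^s$ for $0<s<1$.
- A real log-concave variable with standard deviation $\sigma>0$ has density at most $1/\sigma$, and exceeds its mean with probability at least $1/e$.

We also use two deeper results. The first is the Kannan–Lovász–Simonovits inequality, in its affine-invariant form. It is Theorem 1.1 of the preprint (Bizeul, Klartag, and Lehec 2026), which builds on work of Song and Zhang.

**Theorem 4.1** *If $\nu$ is log-concave with nonsingular covariance matrix $A$, then every locally Lipschitz $u\in L_2(\nu)$ satisfies*
$$\operatorname{Var}_\nu u\le C_0\,\mathbb E_\nu[\nabla u^{\mathsf T}A\nabla u].$$

By (Gromov and Milman 1983), it follows that if $\nabla u^{\mathsf T}A\nabla u\le1$ then

$$\nu\big(|u-\mathbb E_\nu u|\ge h\big)\le Ce^{-ch}\qquad(h>0).\tag{1}$$

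Let $Q=[-1,1]^n$. Call a probability measure on $Q$ *regular* if it has mean zero and density $e^{-V}$ on $Q$, where $V$ is smooth and convex on $\mathbb R^n$.

The second result is the existence of weighted Kähler–Ricci solitons on toric Fano manifolds. We apply it to $(\mathbb{CP}^1)^n$, whose moment polytope is $Q$. The case of affine $V$ is due to (Wang and Zhu 2004). For general $V$, see (Berman and Berndtsson 2013) and, for smoothness on the compact manifold, (Delcroix and Hultgren 2021; Han and Li 2023). Subscripts on $\varphi$ denote partial derivatives.

**Theorem 4.2** *If $\mu$ is regular, there is a smooth convex function $\varphi(y)$ on $\mathbb R^n$ such that $\nabla\varphi$ is a diffeomorphism onto the interior of $Q$ and*

$$\ln\det D^2\varphi=V(\nabla\varphi)-\varphi.\tag{2}$$

*Moreover, identify the dense torus orbit of $(\mathbb{CP}^1)^n$ with $\mathbb R^n\times\mathbb T^n$, using suitably normalized angles $\vartheta_i$. Then the Riemannian metric $\sum\varphi_{ij}(dy_idy_j+d\vartheta_id\vartheta_j)$ and the functions $x_i=\varphi_i$ extend smoothly to all of $(\mathbb{CP}^1)^n$.*

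The covering argument has three steps.

1. The gradient of a smoothed Lipschitz function stays near a set whose size does not depend on $n$.
2. This set determines a partition on whose cells the function is nearly constant. The number of cells is doubly exponential.
3. The cell averages of Lipschitz functions lie near a subspace whose dimension is only singly exponential.

In Sections 4.2–4.4, $\mu$ is regular, $X$ has distribution $\mu$, and $\Sigma$ is its covariance matrix. We write

$$\langle s,t\rangle=s^{\mathsf T}\Sigma t,\qquad |t|^2=\langle t,t\rangle,\qquad |v|_*^2=v^{\mathsf T}\Sigma^{-1}v.$$

Distances, balls and projections in the space of gradients refer to $|\cdot|$. Since $X\in Q$, we have $|t|\le\|t\|_1$ and, dually, $\|v\|\le|v|_*$. Let $T=\{t:\|t\|_1\le1\}$. The gradient of a 1-Lipschitz function lies in $T$.

### 4.2 Covering the gradients

The usefulness of covering a set of gradients is familiar from (Chatterjee and Dembo 2016). We need a cover that is valid at most points and whose size is independent of $n$. We start with the regularization of (Lasry and Lions 1986).

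**Lemma 4.3** *Let $f$ be 1-Lipschitz on $\mathbb R^n$ and let $0<\eta<1$. There is a differentiable 1-Lipschitz function $g$ with $|f-g|\le\eta$ everywhere and*
$$|\nabla g(x)-\nabla g(x')|^2\le 8\|x-x'\|/\eta .$$

**Proof:** Put
$$u(x)=\inf_y\Big(f(y)+\frac{|x-y|_*^2}{4\eta}\Big),\qquad g(x)=\sup_y\Big(u(y)-\frac{|x-y|_*^2}{2\eta}\Big).$$
Both operations preserve the Lipschitz condition. Since $\|v\|\le|v|_*$, we have $f-\eta\le u\le f$ and $u\le g\le u+\eta/2$.

The function $g+|\cdot|_*^2/(2\eta)$ is a supremum of affine functions, so it is convex. Similarly, $u-|\cdot|_*^2/(4\eta)$ is concave. By the parallelogram law,
$$g(x)-\frac{|x|_*^2}{2\eta}=\sup_y\Big(u(y)-\frac{|y|_*^2}{4\eta}-\frac{|2x-y|_*^2}{4\eta}\Big).$$
This is a partial supremum of a jointly concave function, so it is concave. Hence $g$ is differentiable and
$$|g(x+v)-g(x)-\nabla g(x)\cdot v|\le|v|_*^2/(2\eta).$$

Apply this at $x$ and at $x'$, and write $\Delta=\nabla g(x)-\nabla g(x')$. The Lipschitz condition gives $\Delta\cdot v\le2\|x-x'\|+|v|_*^2/\eta$. Now take $v=\eta\Sigma\Delta/2$. □

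Let $\Lambda(\theta)=\ln\mathbb Ee^{\theta\cdot X}$. Let $\mu_\theta$ have density $e^{\theta\cdot x-\Lambda(\theta)}$ with respect to $\mu$, and let $m_\theta$ be its mean. Fix $\beta\ge1$. For $\theta\in\beta T$ we have $0\le\Lambda(\theta)\le\beta$ and $\mu_\theta\le e^\beta\mu$. The next lemma says that $\Lambda$ rises linearly above its tangent plane in all but a few directions.

**Lemma 4.4** *For each $\theta\in\beta T$ there is a subspace $U$ of dimension at most $C_1\beta^2$ such that, for all $t$,*
$$\Lambda(\theta+t)-\Lambda(\theta)-m_\theta\cdot t\ge\tfrac1{10}\operatorname{dist}(t,U)-2.$$

**Proof:** Let $A$ be the covariance matrix of $\mu_\theta$. Choose a basis that is orthonormal for $\Sigma$ and orthogonal for $A$. Let $u_1,\dots,u_k$ be its members with $u_j^{\mathsf T}Au_j<1/4$, and let $U$ be their span.

The function
$$h(x)=\Big(\sum_{j\le k}\big(u_j\cdot(x-m_\theta)\big)^2\Big)^{1/2}$$
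is 1-Lipschitz for $|\cdot|_*$, and $\mathbb E_\mu h^2\ge k$. Theorem 4.1 gives $\mathbb E_\mu h\ge\sqrt k-\sqrt{C_0}$. On the other hand, $\mathbb E_{\mu_\theta}h^2\le k/4$. So the event $h\le3\sqrt k/4$ has $\mu_\theta$-probability at least $1/2$, and hence $\mu$-probability at least $e^{-\beta}/2$. By (1), $\sqrt k\le C\beta$.

Under $\mu_\theta$, the variable $Y=t\cdot(X-m_\theta)$ is log-concave, with mean zero and standard deviation $\sigma\ge\operatorname{dist}(t,U)/2$. It is at least $\sigma/5$ with probability at least $1/e-1/5>e^{-2}$. The left side of the claimed inequality equals $\ln\mathbb E_{\mu_\theta}e^Y$, which is therefore at least $\sigma/5-2$. □

Let $\Phi$ be the convex function equal to $\Lambda$ on $\beta T$ and to $+\infty$ elsewhere. Its subgradients are taken with respect to $\langle\cdot,\cdot\rangle$. Put $R=200$.

**Lemma 4.5** *Let $\Theta\subseteq\beta T$ be $R$-separated and contained in a ball of radius $3R$. Suppose that at each $\theta\in\Theta$ the function $\Phi$ has a subgradient $\xi_\theta$ within $1/20$ of one fixed vector $\zeta$. Then $|\Theta|\le M$, where $M=e^{C\beta^2}$.*

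**Proof:** Let $z$ be the center of the ball, and let $\kappa=C_1\beta^2$. Choose $v$ to maximize
$$\ln\sum_{\theta\in\Theta}e^{\langle v,\theta-z\rangle}-\frac{|v|^2}{2\kappa}.$$
Draw $\theta$ from $\Theta$ with probability proportional to $e^{\langle v,\theta-z\rangle}$, and let $\bar\theta$ be its mean.

The first-order condition gives $v=\kappa(\bar\theta-z)$. So $|v|\le3R\kappa$, and each point has probability at most $e^{18R^2\kappa}/|\Theta|$. The second-order condition says that $\theta$ has variance at most $1/\kappa$ in every unit direction.

Suppose that $|\Theta|\ge2e^{18R^2\kappa}$. Two independent draws then differ with probability at least $1/2$. Hence $a=\mathbb E|\theta-\bar\theta|$ is at least $R/4=50$. The subgradient inequality gives
$$\mathbb E\Lambda(\theta)-\Lambda(\bar\theta)\le\mathbb E\langle\xi_\theta-\zeta,\theta-\bar\theta\rangle\le a/20 .$$

Now apply Lemma 4.4 at $\bar\theta$. The projection of $\theta-\bar\theta$ on $U$ has expected squared length at most $\dim U/\kappa\le1$. Therefore
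$$\mathbb E\Lambda(\theta)-\Lambda(\bar\theta)\ge(a-1)/10-2 .$$
The two inequalities imply $a\le42$, a contradiction. □

We now move most gradients a short distance, into a set where Lemma 4.5 applies locally. Log-concavity then turns the local bound into a global one.

**Theorem 4.6** *Let $g$ be as in Lemma 4.3 and let $q\ge2$ be an integer. There is a set $Z\subseteq T$ with*
$$\ln|Z|\le Cq^{12}/\eta,\qquad \mathbb E\operatorname{dist}(\nabla g(X),Z)^2\le C/q .$$

**Proof:** Take $\beta=q^3$, $J=q^2$ and $\ell=120R$. Define
$$\pi(z)=\operatorname*{argmin}_\theta\Big(\Phi(\theta)+\frac{|\theta-z|^2}{2\ell}\Big),\qquad \xi(z)=\frac{z-\pi(z)}\ell .$$
By the basic properties of proximal maps (Moreau 1965), $\xi(z)$ is a subgradient of $\Phi$ at $\pi(z)$, and neither $\pi$ nor $\ell\xi$ increases distances. Let
$$\mathcal G=\{\pi(z):|\xi(z)-\xi(\pi(z))|\le1/40\}.$$
If such a point $\pi(z)$ lies within $3R$ of a point $z_0$, then
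$$|\xi(z)-\xi(z_0)|\le1/40+3R/\ell=1/20.$$
By Lemma 4.5, an $R$-separated subset of $\mathcal G$ has at most $M$ points in any ball of radius $3R$.

*Moving the gradients into $\mathcal G$.* Put $\theta_0(x)=\beta\nabla g(x)$, $\theta_{j+1}=\pi(\theta_j)$ and $\xi_j=\xi(\theta_j)$. Thus $\theta_j-\theta_{j+1}=\ell\xi_j$. The subgradient inequality gives $\Phi(\theta_j)-\Phi(\theta_{j+1})\ge\ell|\xi_j|^2$, so

$$\sum_{j\ge0}|\xi_j|^2\le\beta/\ell.\tag{3}$$

Monotonicity of subgradients gives $\langle\xi_{j-1}-\xi_j,\xi_j\rangle\ge0$, that is,
$$|\xi_{j-1}-\xi_j|^2\le|\xi_{j-1}|^2-|\xi_j|^2 .$$
In particular, $|\xi_j|$ is non-increasing. Together with (3), this shows that
$$\sum_{j=J}^{2J-1}|\xi_{j-1}-\xi_j|^2\le|\xi_{J-1}|^2\le\frac\beta{\ell J}.$$

We can therefore fix $j\in[J,2J)$ with $\mathbb E|\xi_{j-1}(X)-\xi_j(X)|^2\le1/(\ell q)$. Call $x\in Q$ *good* if $|\xi_{j-1}(x)-\xi_j(x)|\le1/40$. A good point has $\theta_j(x)\in\mathcal G$. By Markov's inequality, the other points have measure at most $1/q$. Also, (3) and the Cauchy–Schwarz inequality give, for every $x$,

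$$|\theta_j(x)/\beta-\nabla g(x)|^2\le2\ell J/\beta=2\ell/q.\tag{4}$$

*Passing from local to global.* Let $\mathcal N$ be a maximal $R$-separated subset of the bounded set $\mathcal G$. Partition the good points into Borel sets $A_z$, for $z\in\mathcal N$, so that $|\theta_j(x)-z|\le R$ on $A_z$. Let
$$A_z'=\{x\in Q:|\theta_j(x)-z|\le3R\}.$$
Each point belongs to at most $M$ of the sets $A'_z$.

Put $s=\eta/\beta^2$. If $\|x-x'\|\le2s$, Lemma 4.3 gives
$$|\theta_j(x)-\theta_j(x')|\le\beta\sqrt{16s/\eta}=4.$$
Hence $(1-s)A_z+sQ\subseteq A_z'$. By log-concavity,
$$\sum_z\mu(A_z)^{1-s}\le\sum_z\mu(A_z')\le M .$$
With $p=(qM)^{-1/s}$, the sets $A_z$ of measure less than $p$ therefore have total measure at most $p^sM=1/q$.

Let $Z$ consist of $0$ and the points $z/\beta$ with $\mu(A_z)\ge p$. Then $|Z|\le1+1/p$, so $\ln|Z|\le C\beta^4/\eta$. By (4), outside a set of measure at most $2/q$, the distance from $\nabla g(x)$ to $Z$ is at most $\sqrt{2\ell/q}+R/\beta$. It is always at most 1. The result follows. □

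### 4.3 Partitioning the cube

We would like to condition on the linear forms in $Z$ and then apply Theorem 4.1. The difficulty is that conditioning can increase the variance in other directions. A potential function shows that a bounded number of further cuts repairs this. For related decompositions that reduce covariance, see (Eldan 2020).

**Lemma 4.7** *Let $E$ be a subspace of dimension at most $d$, where $d$ is a positive integer, and let $q\ge2$ be an integer. Define the positive definite matrix $G$ by*
$$t^{\mathsf T}Gt=\operatorname{dist}(t,E)^2+|\mathrm{proj}_Et|^2/q .$$
*There is a partition of $Q$ into at most $2^{dq^2}$ convex cells such that those with conditional covariance matrix $A\preceq C_2G$ have total measure at least $1-1/q$.*

**Proof:** For positive definite $A$, put
$$\Psi(A)=\operatorname{tr}(G^{-1}A)-\ln\det(G^{-1}A)-n\ge0 .$$
The eigenvalues of $G^{-1}\Sigma$ equal 1, apart from at most $d$ that equal $q$. So $\Psi(\Sigma)\le dq$.

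Call a cell *bad* if its covariance matrix $A$ satisfies $t^{\mathsf T}At>C_2\,t^{\mathsf T}Gt$ for some $t$. Cut such a cell at the median of $t\cdot X$, and let $A_\pm$ be the covariance matrices of the halves. We claim that, for a suitable $C_2$,

$$\tfrac12\big(\Psi(A_+)+\Psi(A_-)\big)\le\Psi(A)-1.\tag{5}$$

An affine change of variables, applied also to $G$, leaves $\Psi$ unchanged. So we may assume that the conditional distribution $\nu$ on the cell has mean zero, that $A=I$, and that $t$ is a Euclidean unit vector. Let $\chi=\pm1$ indicate the half, and put $v=\mathbb E_\nu[\chi X]$. Then $\|v\|_2\le1$ and
$$A_\pm=I\pm\mathbb E_\nu[\chi XX^{\mathsf T}]-vv^{\mathsf T}.$$

The number $t\cdot v$ is the mean absolute deviation of $t\cdot X$ from its median. Since $t\cdot X$ has density at most 1, this is at least $1/4$. So the trace term of $\Psi$ falls, on average, by
$$v^{\mathsf T}G^{-1}v\ge\frac{(t\cdot v)^2}{t^{\mathsf T}Gt}\ge\frac{C_2}{16}.$$

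For the determinant, let $H$ be symmetric with Hilbert–Schmidt norm 1. Theorem 4.1 gives $\operatorname{Var}_\nu(X^{\mathsf T}HX)\le4C_0$. Since $\mathbb E_\nu\chi=0$, it follows that
$$\|A_\pm-I\|_{\mathrm{HS}}\le2\sqrt{C_0}+1.$$
In either half, every marginal in a unit direction has density at most 2, and so has variance at least $1/48$. Apply the inequality $-\ln a\le1-a+C(1-a)^2$, valid for $a\ge1/48$, to the eigenvalues of $A_\pm$. The average of $-\ln\det A_\pm$ is then at most
$$\|v\|_2^2+C\big(2\sqrt{C_0}+1\big)^2.$$
This is bounded by an absolute constant, so (5) holds when $C_2$ is large enough.

Starting from $Q$, carry out $dq^2$ rounds, in each of which every bad cell is cut. The total measure of the bad cells never increases. By (5), each round reduces the average of $\Psi$ by at least that measure. So the final measure of the bad cells is at most $dq/(dq^2)=1/q$. □

### 4.4 Reducing the dimension

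In place of a Fourier basis, we use the eigenfunctions of the metric in Theorem 4.2. The curvature computation below is due to (Kolesnikov 2014), and the bound on $\varphi_{ii}$ is a version of one in (Klartag 2014). Working on the compact manifold avoids boundary terms.

**Lemma 4.8** *There is a self-adjoint operator $L\le0$ on $L_2(\mu)$, with discrete spectrum and with kernel the constants, such that:*

1. *its Dirichlet form satisfies $\mathcal E(g)\le4$ for every differentiable 1-Lipschitz $g$;*
2. *$\|e^{\tau L}u\|_{L_2(\mu)}\le\|u\|_{L_p(\mu)}$ for all $u$ and all $\tau>0$, where $p=1+e^{-\tau}$.*

**Proof:** Give the manifold of Theorem 4.2 the probability measure proportional to $e^{-V(x)}d\mathrm{vol}$. The map $x=\nabla\varphi$ identifies its torus-invariant $L_2$ functions with $L_2(\mu)$. Let $L$ be the weighted Laplacian, restricted to these functions. The manifold is compact and connected, which gives the spectral assertions.

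Write $(\varphi^{ab})$ for the inverse of $D^2\varphi$, and sum over repeated indices $a,b,c,e$. For a function $u(y)$,
$$Lu=\varphi^{ab}u_{ab}-V_a(\nabla\varphi)u_a,\qquad \Gamma(u)=\varphi^{ab}u_au_b,\qquad \mathcal E(u)=\mathbb E\,\Gamma(u).$$

Differentiating (2) once and twice in $y_i$, and using the convexity of $V$, gives
$$Lx_i=-x_i,\qquad L\varphi_{ii}\ge-\varphi_{ii}+\varphi^{ac}\varphi^{be}\varphi_{abi}\varphi_{cei}.$$
By the Cauchy–Schwarz inequality, the last term is at least $\Gamma(\varphi_{ii})/\varphi_{ii}$. Hence $L\ln\varphi_{ii}\ge-1$. Since $\Gamma(x_i)=\varphi_{ii}$,
$$L\big(\ln\varphi_{ii}+x_i^2/2\big)\ge-1+\varphi_{ii}-x_i^2\ge\varphi_{ii}-2 .$$

The function $\varphi_{ii}=\Gamma(x_i)$ is smooth on the compact manifold. By continuity, the last inequality holds wherever $\varphi_{ii}>0$. At a maximum point of $\varphi_{ii}e^{x_i^2/2}$ it gives $\varphi_{ii}\le2$. So $\Gamma(x_i)\le2\sqrt e<4$ everywhere. By the chain rule,
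$$\Gamma(g)^{1/2}\le\sum_i\Big|\frac{\partial g}{\partial x_i}\Big|\,\Gamma(x_i)^{1/2}\le2,$$
which proves the first assertion.

For the second, let $\Gamma_2(u)=\frac12L\Gamma(u)-\Gamma(u,Lu)$, where $\Gamma(\cdot,\cdot)$ is the associated bilinear form. Fix a point of the dense orbit, and choose linear coordinates in which $D^2\varphi=I$ there. Kolesnikov's formula reads
$$\Gamma_2(u)=\sum_{a,c}\big(u_{ac}-\tfrac12\varphi_{abc}u_b\big)^2+\tfrac14\sum_{a,c}(\varphi_{abc}u_b)^2+\tfrac12V_{ab}u_au_b+\tfrac12\Gamma(u).$$
Thus $\Gamma_2(u)\ge\Gamma(u)/2$ on the dense orbit. By continuity, this holds everywhere for all smooth invariant $u$.

Such functions are preserved by the semigroup and by composition with smooth functions. So the argument of (Bakry and Émery 1985) applies to them, and gives the logarithmic Sobolev inequality $\operatorname{Ent}_\mu(u^2)\le4\mathcal E(u)$. The second assertion is the resulting hypercontractive inequality (Gross 1975). □

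The next proof uses the level-$k$ argument that originates in (Kahn, Kalai, and Linial 1988). For a finite partition $\Pi$ of $Q$, let $\mathbb E_\Pi$ be the operator that replaces a function by its average on each cell.

**Theorem 4.9** *Let $\Pi$ have at most $2^D$ cells, where $D\ge2$, and let $q\ge1$. There is a subspace $W$ of $L_2(\mu)$, of dimension at most $1+4qD^{2q}$, such that $\mathbb E_\Pi g$ is within $3/\sqrt q$ of $W$ for every differentiable 1-Lipschitz $g$.*

**Proof:** Let $\psi_1,\psi_2,\dots$ be orthonormal eigenfunctions spanning the eigenspaces of $-L$ with eigenvalues in $(0,q]$. For a cell $A$ of positive measure, put $u_A=\mathbf 1_A/\mu(A)$. Lemma 4.8, with $\tau=\ln D$, gives
$$\sum_j\big(\mathbb E[\psi_ju_A]\big)^2\le e^{2q\tau}\|e^{\tau L}u_A\|_{L_2(\mu)}^2\le D^{2q}\mu(A)^{-2/D}.$$
Multiply by $\mu(A)$ and sum over the cells. By concavity,
$$\sum_j\|\mathbb E_\Pi\psi_j\|_{L_2(\mu)}^2\le D^{2q}\sum_A\mu(A)^{1-2/D}\le D^{2q}(2^D)^{2/D}=4D^{2q}.$$
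So the restriction of $\mathbb E_\Pi$ to the span of the $\psi_j$ has at most $4qD^{2q}$ singular values greater than $1/\sqrt q$. Let $W$ be spanned by the constants and the corresponding left singular vectors.

Write $g=\mathbb Eg+g_1+g_2$, where $g_1$ is in the span of the $\psi_j$ and $g_2$ involves only eigenvalues greater than $q$. Since $g$ varies by at most 2 on $Q$, the norm of $g_1$ is at most 1. Hence $\mathbb E_\Pi g_1$ is within $1/\sqrt q$ of $W$. The norm of $g_2$, and so that of $\mathbb E_\Pi g_2$, is at most $\sqrt{\mathcal E(g)/q}\le2/\sqrt q$. □

### 4.5 Covering the set of classifiers

We can now prove the main result.

**Theorem 4.10** *For every $n$, every log-concave probability measure $\mu$ on $[0,1]^n$ and every $\epsilon\in(0,1)$,*
$$\ln\mathcal M(\epsilon,\mu)\le\exp\big((C/\epsilon)^{27}\big)\ln(2n).$$

**Proof:** *Reduction to regular measures.* Extend the members of $\mathcal L$ to $\mathbb R^n$ by clipping each coordinate to $[0,1]$. Translate the functions and the measure so that $\mu$ has mean zero. Its support is then a compact subset of the interior of $Q$.

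Let $X$ have distribution $\mu$, and let $Y$ be an independent standard Gaussian vector. Let $\mu_{\sigma,a}$ be the distribution of $X+a+\sigma Y$, conditioned on $Q$. As $\sigma\to0$, its mean tends to $a$, uniformly for small $a$. Brouwer's fixed point theorem therefore gives $a_\sigma\to0$ such that $\mu_{\sigma,a_\sigma}$ has mean zero.

These measures are regular and converge weakly to $\mu$. A finite set of continuous functions that is $\epsilon$-separated for $\mu$ is also $\epsilon$-separated for them, once $\sigma$ is small. So we may assume that $\mu$ is regular.

*A family of subspaces.* Fix an integer $q\ge2$ and put $\eta=q^{-1/2}$. Let $d=\lceil\exp(Cq^{25/2})\rceil$ bound the size of $Z$ in Theorem 4.6, and let $D=dq^2$.

Let $T_q$ be the set of averages of $q$ vectors from $\{0,\pm e_1,\dots,\pm e_n\}$, so that $|T_q|\le(2n+1)^q$. Every $t\in T$ is within $1/\sqrt q$ of $T_q$. This is Maurey's argument (Pisier 1981): $t$ is the mean of a random vector taking those $2n+1$ values, and the average of $q$ independent copies has mean squared error at most $1/q$.

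There are at most $(2n+1)^{qd}$ subspaces $E$ spanned by at most $d$ members of $T_q$. For each of them, fix a partition $\Pi_E$ from Lemma 4.7, and then a subspace $W_E$ from Theorem 4.9.

*Approximating a given function.* Let $f\in\mathcal L$. Take $g$ from Lemma 4.3 and $Z$ from Theorem 4.6. Replace each point of $Z$ by a nearest member of $T_q$, and let $E$ be the span of these members. The matrix $G$ associated with $E$ satisfies
$$\mathbb E[\nabla g^{\mathsf T}G\nabla g]\le\mathbb E\operatorname{dist}(\nabla g,E)^2+1/q\le C/q .$$

Apply Theorem 4.1 in each cell of $\Pi_E$ whose covariance matrix is at most $C_2G$. In the other cells, use the fact that the variance of $g$ is at most 1. This gives
$$\|g-\mathbb E_{\Pi_E}g\|^2_{L_2(\mu)}\le C_0C_2\,\mathbb E[\nabla g^{\mathsf T}G\nabla g]+1/q\le C/q .$$
By Lemma 4.3 and Theorem 4.9, $f$ is therefore within $C_3/\sqrt q$ of its orthogonal projection on $W_E$. That projection has norm at most 1.

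*Counting.* The unit ball of $W_E$ is covered by at most $(3\sqrt q)^{\dim W_E}$ balls of radius $1/\sqrt q$. Take $q=\lceil4(C_3+1)^2/\epsilon^2\rceil$. The balls of radius $\epsilon/2$ with the same centers, taken over all $E$, then cover $\mathcal L$. Each contains at most one member of an $\epsilon$-separated set. Hence
$$\ln\mathcal M(\epsilon,\mu)\le qd\ln(2n+1)+\big(1+4qD^{2q}\big)\ln(3\sqrt q)\le\exp\big(Cq^{27/2}\big)\ln(2n).$$
Since $q\le C/\epsilon^2$, the theorem follows. □

### 4.6 A generalization error bound

In the next theorem, $F$ may be the set of all hybrid functions, with no limit on the boxes or cutpoints. It may also be the whole of $\mathcal L$.

**Theorem 4.11** *Let $F\subseteq\mathcal L$ be nonempty, let $\gamma,\epsilon,\delta\in(0,1)$, and let $P_X$ be $r$-dominated. There is a finite set $\hat F\subseteq F$, depending only on $F$, $P_X$, $\gamma$ and $\epsilon$, with the following property. Suppose that $P$ has marginal $P_X$ and that*
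$$m\ge\exp\Big(\Big(\frac{Cr}{\gamma^2\epsilon}\Big)^{14}\Big)\ln\frac{2n}\delta .$$
*Then, with $P^m$-probability at least $1-\delta$, every minimizer $\hat f$ of $\mathrm{er}^{\gamma/2}_{\mathbf z}$ over $\hat F$ satisfies*
$$\mathrm{er}_P(\hat f)\le\mathrm{er}_P^{\gamma/2}(\hat f)\le\inf_{f\in F}\mathrm{er}^\gamma_P(f)+\epsilon .$$

**Proof:** Put $\alpha=\gamma\sqrt{\epsilon/8}$, and let $\hat F$ be a maximal $\alpha$-separated subset of $F$ in $L_2(P_X)$.

Write $P_X\le\mu_1+\dots+\mu_r$. For each $j$, take an $\alpha/(2\sqrt r)$-cover of $\mathcal L$ in $L_2(\mu_j)$ from Theorem 4.10. Two functions with the same nearest member in all $r$ covers are within $\alpha$ in $L_2(P_X)$. Hence
$$\ln|\hat F|\le r\exp\big((C\sqrt r/\alpha)^{27}\big)\ln(2n).$$

Each $f\in F$ is within $\alpha$ of some $f'\in\hat F$. By Markov's inequality, $|f-f'|>\gamma/2$ with probability at most $\epsilon/2$. So
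$$\mathrm{er}_P^{\gamma/2}(f')\le\mathrm{er}_P^\gamma(f)+\epsilon/2.$$

The assumed sample size is at least $(8/\epsilon^2)\ln(2|\hat F|/\delta)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$, the quantities $\mathrm{er}^{\gamma/2}_{\mathbf z}$ and $\mathrm{er}_P^{\gamma/2}$ differ by at most $\epsilon/4$ throughout $\hat F$. The result follows. □

The example of Section 3.2 gives a lower bound of the same form.

**Theorem 4.12** *Let $0<\gamma\le1/400$, $w=\lfloor1/(200\gamma)\rfloor-1$ and $n\ge w+3$. Let $F$ be the set of hybrid functions. Suppose that a learner, for every $P$ with uniform marginal, uses $m$ examples and with probability at least $19/20$ returns a classifier with error at most $\inf_{f\in F}\mathrm{er}^\gamma_P(f)+1/20$. Then*
$$m>\tfrac1{12}\,2^w\log_2(n-w-1).$$

**Proof:** Label the points as in Section 3.2, with the indices $i(a)$ chosen independently and uniformly. The infimum is at most $4\gamma(w+1)\le1/50$. So the learner's expected error is at most $1/50+1/20+1/20<1/8$.

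Put $N=n-w-1$, and suppose that $m\le2^w(\log_2N)/12$. Fix a cell $a$. By Markov's inequality, with probability at least $5/6$ it contains at most $\frac12\log_2N$ sample points. Given such a number of points, each of the $N$ indices other than $i(a)$ is consistent with their labels independently, with probability at least $N^{-1/2}$. At least one is consistent with probability at least $1-e^{-\sqrt N}>3/4$.

Given the sample, $i(a)$ is uniform over the consistent indices. Any two indices give different labels on half of the cell. So, if at least two are consistent, every classifier has conditional expected error at least $1/4$ on that cell. The learner's expected error is therefore at least $\frac56\cdot\frac34\cdot\frac14>\frac18$, a contradiction. □

## 5 Conclusions and further work

We have bounded the covering numbers of the entire max-norm Lipschitz class under every log-concave distribution on the cube. When that distribution is known, the number of labeled examples needed to compete with the best classifier of width $\gamma$ does not depend on how many boxes or cutpoints describe it. In the worst case it is logarithmic in the dimension and exponential in a power of $1/\gamma$.

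Three questions remain open here. The first is the correct power of $1/\gamma$, where our upper and lower bounds are far apart. The second is whether a singly exponential bound holds for a learner who does not know the marginal distribution. The third is whether the guarantee of Theorem 4.11 can be achieved in time $n^{\mathrm{poly}(1/\gamma)}$ for fixed $r$ and $\epsilon$.

## References

Anthony, M., and Ratsaby, J. 2012. The performance of a new hybrid classifier based on boxes and nearest neighbors. In *International Symposium on Artificial Intelligence and Mathematics*.

Austin, T. 2016. On the failure of concentration for the $\ell_\infty$-ball. *Israel Journal of Mathematics* 211. arXiv:1309.3315.

Bakry, D., and Émery, M. 1985. Diffusions hypercontractives. In *Séminaire de Probabilités XIX*. Springer.

Benedek, G. M., and Itai, A. 1991. Learnability with respect to fixed distributions. *Theoretical Computer Science* 86.

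Berman, R. J., and Berndtsson, B. 2013. Real Monge–Ampère equations and Kähler–Ricci solitons on toric log Fano varieties. *Annales de la Faculté des Sciences de Toulouse* 22.

Bizeul, P., and Klartag, B. 2025. Entropy and learning of Lipschitz functions under log-concave measures. Preprint.

Bizeul, P.; Klartag, B.; and Lehec, J. 2026. Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.

Bouyrie, R. 2017. An unified approach to the Junta theorem for discrete and continuous models. arXiv:1702.00753.

Chatterjee, S., and Dembo, A. 2016. Nonlinear large deviations. *Advances in Mathematics* 299.

De, A.; Nadimpalli, S.; O'Donnell, R.; and Servedio, R. A. 2024. Sparsifying suprema of Gaussian processes. arXiv:2411.14664.

Delcroix, T., and Hultgren, J. 2021. Coupled complex Monge–Ampère equations on Fano horosymmetric manifolds. *Journal de Mathématiques Pures et Appliquées* 153.

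Eldan, R. 2020. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields* 176.

Friedgut, E. 1998. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18.

Gromov, M., and Milman, V. D. 1983. A topological application of the isoperimetric inequality. *American Journal of Mathematics* 105.

Gross, L. 1975. Logarithmic Sobolev inequalities. *American Journal of Mathematics* 97.

Han, J., and Li, C. 2023. On the Yau–Tian–Donaldson conjecture for generalized Kähler–Ricci soliton equations. *Communications on Pure and Applied Mathematics* 76.

Kahn, J.; Kalai, G.; and Linial, N. 1988. The influence of variables on Boolean functions. In *29th Annual Symposium on Foundations of Computer Science*.

Klartag, B. 2014. Logarithmically-concave moment measures I. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 2116. Springer.

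Koehler, F.; Lifshitz, N.; Minzer, D.; and Mossel, E. 2023. Influences in mixing measures. arXiv:2307.07625.

Kolesnikov, A. V. 2014. Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. *Discrete and Continuous Dynamical Systems* 34.

Lange, J.; Marcussen, C.; and Vasilyan, A. 2026. Geometrically constrained learning I: Agnostically learning adversarially robust classifiers. arXiv:2611.27852.

Lasry, J.-M., and Lions, P.-L. 1986. A remark on regularization in Hilbert spaces. *Israel Journal of Mathematics* 55.

Lovász, L., and Vempala, S. 2007. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms* 30.

Moreau, J.-J. 1965. Proximité et dualité dans un espace hilbertien. *Bulletin de la Société Mathématique de France* 93.

Pisier, G. 1981. Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*. École Polytechnique.

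Prékopa, A. 1971. Logarithmic concave measures with application to stochastic programming. *Acta Scientiarum Mathematicarum* 32.

Wang, X.-J., and Zhu, X. 2004. Kähler–Ricci solitons on toric manifolds with positive first Chern class. *Advances in Mathematics* 188.
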